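# Total variation asymptotics for the eigenvalues and eigenvectors of large Gaussian sample correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures what normalization by sample variances does to the eigenstructure of a Wishart matrix. The data are real Gaussian and $p/n\to\rho\in(0,\infty)$. The population correlation matrix may have any eigenvectors. Its eigenvalues are bounded away from zero and infinity, and its limiting spectral distribution gives mass much larger than $\delta^2$ to each $\delta$-interval centered in its support. We first prove, allowing finitely many spikes, that the joint law of all eigenvalues of the sample correlation matrix is contiguous to that of the trace-normalized Wishart matrix. Next, when there are no spikes, we prove that any $o(p)$ consecutive eigenvalues have asymptotically the same joint law, in total variation, as the Wishart eigenvalues. This holds in the bulk and at soft edges, cusps and the hard edge. Finally, for the identity population, we find exactly when consecutive eigenvectors cease to be Haar distributed. If $k/\sqrt p\to\tau$, the total variation distance of the leading $k$ eigenvectors from Haar measure tends to $2\Phi\big((2+\sqrt\rho)^2\tau/\sqrt8\big)-1$.

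*MSC2020 subject classifications.* Primary 60B20; secondary 62H10, 62H25.

*Key words and phrases.* Sample correlation matrix, contiguity, total variation, Haar distribution, eigenvector.

## 1. Introduction

Variables are usually standardized before principal components are extracted, so the matrix diagonalized in practice is the sample correlation matrix. Consider $n$ independent observations from a centered real Gaussian population of dimension $p$ with correlation matrix $R=R_n$. Sample correlations do not depend on units, so we take all population variances equal to one. Let $X$ be a $p\times n$ matrix of independent $N(0,1/n)$ variables, and put

$$Y=R^{1/2}X,\qquad S=YY^\top,\qquad \check S=\frac{pS}{\operatorname{tr}S},\qquad \widehat R=\operatorname{Diag}(S)^{-1/2}\,S\,\operatorname{Diag}(S)^{-1/2}.\tag{1}$$

The Wishart matrix $S$ comes from standardizing with the true variances, and the sample correlation matrix $\widehat R$ from standardizing with estimated ones. Subtracting sample means only replaces $n$ by $n-1$.

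A great deal is known about $S$, and one would like to use it for $\widehat R$. The two matrices differ by roughly $n^{-1/2}$ in norm. This is far more than the eigenvalue spacing, which is $n^{-1}$ in the bulk and $n^{-2/3}$ at a soft edge. Moreover, for general $R$ the standardized data matrix has neither independent rows nor independent columns.

The difference has visible effects. Yin and Ma (2022) found that the eigenmatrix of $\widehat R$ is not asymptotically Haar even for Gaussian data with $R=I$, although that of $S$ is exactly Haar. We ask which features of the Wishart eigenstructure survive the normalization. To treat all statistics at once, we use the following notions.

**Definition 1.1.** The *total variation distance* is $d_{TV}(\xi,\xi')=\sup_B|\mathrm P(\xi\in B)-\mathrm P(\xi'\in B)|$. A sequence $\xi_n$ is *contiguous* to $\xi_n'$ if $\mathrm P(\xi_n'\in B_n)\to0$ implies $\mathrm P(\xi_n\in B_n)\to0$.

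**Definition 1.2.** A random $p\times k$ matrix with orthonormal columns is *asymptotically Haar* if its total variation distance from $k$ columns of a Haar orthogonal matrix tends to zero. Eigenvectors are always given independent random signs.

We write $\lambda(A)=(\lambda_1(A)\ge\dots\ge\lambda_p(A))$, $m=\min(p,n)$ and $\rho_n=p/n$. The spectral norm is $\|\cdot\|$, while $|\cdot|$ is the Euclidean or Frobenius norm. The Hadamard product is $\circ$, the diagonal of $A$ is the vector $\operatorname{dg}A$, and $D_t$ is the diagonal matrix with diagonal $t$. We put $\Pi=I-p^{-1}\mathbf 1\mathbf 1^\top$, and $\Phi$ is the standard normal distribution function. Positive constants $C,c$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-l})$ for every $l$.

Section 2 reviews earlier work and lists our contributions. Section 3 states the theorems, Section 4 gives an application, and Section 5 and the Appendix contain the proofs.

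## 2. Existing results and new contributions

### 2.1. Background and existing results

The limiting spectral distribution and the limits of the extreme eigenvalues of $\widehat R$ follow from $\|\widehat R-S\|\to0$; see Jiang (2004), El Karoui (2009), Heiny (2022) and Yin and Ma (2022). Central limit theorems for linear spectral statistics were obtained by Gao et al. (2017), Mestre and Vallet (2017), Yin, Zheng and Zou (2023) and Li et al. (2024). Their limits differ from the Wishart ones. Outliers are treated by Morales-Jimenez et al. (2021) and Zhou and Yin (2026).

For independent coordinates, Bao, Pan and Zhou (2012) and Pillai and Yin (2012) proved the Tracy–Widom law. Lin et al. (2026) and Li et al. (2026) study extreme eigenvalues under heavy tails. The local theory for general populations in Lee and Schnelli (2016), Knowles and Yin (2017), Fan et al. (2026) and Chen and Lyu (2026) requires independent columns, so it does not apply to $\widehat R$.

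Eigenvectors have mostly been compared with Haar measure through their projections on a fixed vector, following Silverstein (1990) and Bai, Miao and Pan (2007). Yin and Ma (2022) extended this approach to $\widehat R$. They found that, when $R=I$, the effect of normalization is governed by the sum of the fourth powers of the entries of that vector. Such projections do not determine the joint law of whole eigenvectors.

Related questions about Haar matrices are studied by Jiang (2006), who approximates submatrices in total variation, and by Meckes and Meckes (2017), who consider the diagonal of a randomly rotated matrix.

### 2.2. Our contributions

To our knowledge the following results are new. All of them assume real Gaussian data with $p$ proportional to $n$.

(1): For the populations described in Section 3, the whole spectrum of $\widehat R$ is contiguous to that of $\check S$. Every spectral property that holds for $\check S$ with probability tending to one therefore holds for $\widehat R$.

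(2): If there are no spikes, normalization has asymptotically no effect on any $o(p)$ consecutive eigenvalues. The comparison is in total variation, and it requires no knowledge of the limit law.

(3): For $R=I$, we find the limiting distance from Haar measure of any set of consecutive eigenvectors with nonzero eigenvalues, and their asymptotic density up to the transition. For the leading eigenvectors the transition occurs at order $\sqrt p$.

## 3. Main theorems

We use the following assumptions.

(C1) [*Distribution*]: The data follow the Gaussian model (1).

(C2) [*High-dimensional framework*]: $\rho_n\to\rho\in(0,\infty)$.

(C3) [*Population correlation matrix*]: The eigenvalues of $R$ lie in $[K^{-1},K]$ for a fixed $K$. Their empirical distribution converges to a law $H$ satisfying

$$\lim_{\delta\downarrow0}\ \inf_{x\in\operatorname{supp}H}\ \delta^{-2}H\big((x-\delta,x+\delta)\big)=\infty .$$

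(C4) [*Spikes*]: There is a fixed $r_0\ge0$ such that, after removing at most $r_0$ eigenvalues of $R$, the largest distance from a remaining eigenvalue to $\operatorname{supp}H$ tends to zero.

**Remark 3.1.** No condition is placed on the eigenvectors of $R$. The condition on $H$ holds if $H$ has finite support, or has a density on an interval that is positive and continuous inside and vanishes like a square root at the ends. Assumptions (C3) and (C4) hold with $r_0=0$ for every stationary sequence with a positive Lipschitz spectral density, such as an AR(1) sequence.

**Theorem 3.1 (Theorem on the whole spectrum).** *Assume* (C1)–(C4). *For each $l$ there is a constant $C$ such that, for all large $n$ and all Borel sets $B\subset\mathbb R^p$,*

$$\mathrm P\big(\lambda(\widehat R)\in B\big)\le C\Big(\log\frac1{\mathrm P(\lambda(\check S)\in B)}\Big)^{-1/2}+Cp^{-l}.$$

*In particular, $\lambda(\widehat R)$ is contiguous to $\lambda(\check S)$.*

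For $\mathcal I\subset(0,\infty)$, let $\lambda_{\mathcal I}(A)=\{(a,\lambda_a(A)):\lambda_a(A)\in\mathcal I\}$ record the eigenvalues in $\mathcal I$ together with their ranks.

**Theorem 3.2 (Theorem on spectral windows).** *Assume* (C1)–(C4) *with $r_0=0$. If $\mathcal I_n\subset(0,\infty)$ is a union of a bounded number of open intervals whose lengths tend to zero, then*

$$d_{TV}\big(\lambda_{\mathcal I_n}(\widehat R),\lambda_{\mathcal I_n}(S)\big)\to0.$$

*If $J_n\subset\{1,\dots,m\}$ consists of $o(p)$ consecutive indices, then*

$$d_{TV}\big((\lambda_a(\widehat R))_{a\in J_n},(\lambda_a(S))_{a\in J_n}\big)\to0 .$$

**Remark 3.2.** The trace normalization in Theorem 3.1 is needed because $\operatorname{tr}\widehat R=p$. Even with it, the distance between the whole spectra need not vanish. For $R=I$, the statistics $\operatorname{tr}\widehat R^2$ and $\operatorname{tr}\check S^2$ are asymptotically normal with variance $4\rho^2$ and means differing by $2\rho$ (Schott (2005), Ledoit and Wolf (2002)). Theorem 3.2 can fail for outliers, whose variances are changed by normalization (Morales-Jimenez et al. (2021)).

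We turn to eigenvectors. Let $U_J$ be the matrix of unit eigenvectors of $\widehat R$ with indices in $J$, and put $\gamma_a=\mathrm E\lambda_a(S)$.

**Theorem 3.3 (Theorem on eigenvectors).** *Assume* (C1), (C2) *and $R=I$. Let $J=J_n\subset\{1,\dots,m\}$ consist of consecutive indices, and suppose that*

$$\frac1{\rho\sqrt{2p}}\sum_{a\in J}(\gamma_a-1)^2\to\theta\in[0,\infty].$$

*Then the total variation distance of $U_J$ from Haar measure tends to $2\Phi(\theta/2)-1$.*

*If $\theta<\infty$, then $d_{TV}\big((\lambda(\widehat R),U_J),(\lambda(\widehat R),V)\big)\to0$. Here $V=(v_{ia})$ is independent of $\widehat R$, and its density with respect to Haar measure is proportional to $e^{g}$, where*

$$g(V)=-\frac p{4\rho}\sum_{i=1}^p\Big(\sum_{a\in J}(\gamma_a-1)\big(v_{ia}^2-p^{-1}\big)\Big)^2 .\tag{2}$$

**Corollary 3.1.** *Assume* (C1), (C2) *and $R=I$.*

(1): *If $k/\sqrt p\to\tau\in[0,\infty]$, the distance of the leading $k$ eigenvectors from Haar measure tends to $2\Phi((2+\sqrt\rho)^2\tau/\sqrt8)-1$. They are asymptotically Haar if and only if $k=o(\sqrt p)$.*

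(2): *Let $\rho<4$ and $\rho\ne1$. The $k$ eigenvectors whose $\gamma_a$ are closest to $1$ are asymptotically Haar if and only if $k=o(p^{5/6})$.*

**Remark 3.3.** The unit diagonal forces the eigenpairs of $\widehat R$ to satisfy $\sum_a(\lambda_a-1)u_{ia}^2=0$ for every $i$. The density $e^g$ is what remains of these $p$ constraints after the other eigenvectors are integrated out.

## 4. An application in principal component analysis

Procedures for counting components or estimating a population spectrum are usually justified for covariance matrices and then applied to standardized data. Under our assumptions this practice can be justified for all such procedures together. The next result follows immediately from Theorems 3.1 and 3.2.

**Theorem 4.1.** *Assume* (C1)–(C4).

(1): *Let $f_n$ be any measurable functions, such as the losses of a sequence of estimators. If $f_n(\lambda(\check S))$ is $O_P(\varepsilon_n)$, or $o_P(\varepsilon_n)$, then so is $f_n(\lambda(\widehat R))$.*

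(2): *If $r_0=0$, any test based on the $o(p)$ largest eigenvalues has rejection probabilities for $\widehat R$ and for $S$ that differ by $o(1)$.*

For example, when $r_0=0$, the Tracy–Widom limit of Lee and Schnelli (2016) passes from $S$ to $\widehat R$ with the same centering and scaling. Inference on loadings behaves differently. Under independence, Haar calibration is valid for every test based on the leading $k$ eigenvectors exactly when $k=o(\sqrt p)$.

## 5. Proof of the main theorems

Section 5.1 collects the tools. Section 5.2 proves the main estimate, and Sections 5.3–5.5 prove the theorems. The common idea is that a change in the diagonal of a matrix can be undone by a small rotation, which leaves the eigenvalues fixed.

### 5.1. Notations and primary lemmas

A function $F$ on $\mathbb R^{p\times n}$ is *spectral* if it depends only on the singular values. At a matrix $\sum_a\sigma_au_av_a^\top$ with distinct positive singular values, its gradient has the form $\sum_aF_au_av_a^\top$. Let $\mathcal K_\varepsilon\phi(Z)=\mathrm E\phi(Z+\sqrt\varepsilon X)$ be the heat semigroup, whose generator is $\Delta/2n$. We use three standard facts.

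(F1) For smooth vector-valued $f$, any norm and $q\ge1$, the $L^q$ norm of $f(X)-\mathrm Ef(X)$ is at most $\pi/2$ times that of the directional derivative $Df(X)[X']$, where $X'$ is an independent copy of $X$ (Pisier (1986)).

(F2) Suppose a probability measure $e^{-\mathcal U}d\mathrm{vol}$ on a compact connected manifold satisfies $\mathrm{Ric}+\nabla^2\mathcal U\ge cp$. Then the Poincaré, logarithmic Sobolev and quadratic transport inequalities hold with constant $C/p$. The $L^1$ Poincaré inequality holds with constant $C/\sqrt p$, and 1-Lipschitz functions are sub-Gaussian with variance proxy $C/p$ (Bakry, Gentil and Ledoux (2014)). In the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$ (Anderson, Guionnet and Zeitouni (2010)).

(F3) For $0\le\phi\le1$, Bessel's inequality for Hermite polynomials gives

$$|\nabla\mathcal K_\varepsilon\phi|^2\le\frac n\varepsilon\mathcal K_\varepsilon\phi^2,\qquad|\nabla^2\mathcal K_\varepsilon\phi|\le\frac{\sqrt2\,n}\varepsilon .$$

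For locally Lipschitz such $\phi$ and a compactly supported Lipschitz vector field $v$, Gaussian integration by parts gives

$$\big(\mathcal K_\varepsilon\langle\nabla\phi,v\rangle\big)^2\le\mathcal K_\varepsilon\big(n\varepsilon^{-1}|v|^2+|\nabla v|^2\big).$$

For $0\le\phi\le M$, the entropy inequality gives $|\nabla\log\mathcal K_\varepsilon e^\phi|^2\le2Mn/\varepsilon$.

We now construct the rotations. Let $Q$ be an orthogonal projection of rank $q$, and let $O$ range over the rotations of its range. Put $N=ON_0O^\top$, where $N_0=QN_0Q$ is symmetric and $\|N_0\|\le C$. For symmetric $B$, let $\mathcal V_B$ be the vector field $\dot O=[QBQ,N]O$, and write $\mathcal V_i=\mathcal V_{e_ie_i^\top}$. Divergences refer to Haar measure. Define

$$L=Q\circ N^2-N\circ N,\qquad N^\circ=N-\frac{\operatorname{tr}N}qQ,\qquad|\xi|_*=|\xi|+\Big(\sum_i|\mathcal V_i\xi|^2\Big)^{1/2}.$$

Then $L\mathbf 1=0$, and $L^+$ denotes the pseudoinverse. When $Q=I$ we write $L=L(N)$. This is the graph Laplacian with weights $N_{ij}^2$.

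**Lemma 5.1.**

(a) *We have $\mathcal V_{D_t}\operatorname{dg}N=2Lt$. For constant $B$, $\operatorname{div}\mathcal V_B=-q\operatorname{tr}(BN^\circ)$.*

(b) *Let $A$ be a product of boundedly many matrices, each constant or of the form $OA_0O^\top$. If one factor has Frobenius norm $b$ and the others have bounded spectral norm, then $|A|_*\le Cb$.*

(c) *Suppose $L\succeq c\Pi$, and let $\xi$ be a smooth function with values in $\mathbf 1^\perp$. Put $t=\frac12L^+\xi$ and $\mathcal C_\xi=\mathcal V_{D_t}$. Then $|t|_*\le C|\xi|_*$, $|\mathcal C_\xi|\le C|\xi|$ and*

$$\mathcal C_\xi\operatorname{dg}N=\xi,\qquad\operatorname{div}\mathcal C_\xi=-q\langle t,\operatorname{dg}N^\circ\rangle+O(\sqrt p\,|\xi|_*).$$

*Proof.* (a) The first identity is the diagonal of $[[QD_tQ,N],N]$. For the second, diagonalize $QBQ$ on the range of $Q$, with eigenvalues $b_i$. Rotation in the $(i,j)$ plane is divergence free and differentiates $N_{ij}$ to $N_{jj}-N_{ii}$. So the divergence is $\sum_{i<j}(b_i-b_j)(N_{jj}-N_{ii})=-q\operatorname{tr}(BN^\circ)$.

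(b) The generator of $\mathcal V_i$ is $A_i=Qe_i(Ne_i)^\top-Ne_i(Qe_i)^\top$. Hence $\sum_i(|A_iA'|^2+|A'A_i|^2)\le C|A'|^2$ for every matrix $A'$. Now apply the product rule.

(c) Since $La=\operatorname{dg}(QD_aN^2-ND_aN)$, part (b) gives $\sum_i|(\mathcal V_iL)a|^2\le C|a|^2$. The identity $\mathcal V_it=\frac12L^+\mathcal V_i\xi-L^+(\mathcal V_iL)t$ then bounds $|t|_*$. Finally, $\operatorname{div}\mathcal C_\xi=\sum_it_i\operatorname{div}\mathcal V_i+\sum_i\mathcal V_it_i$, and the last sum is at most $\sqrt p\,|t|_*$ in absolute value. □

**Lemma 5.2.** *Let $S=\Sigma^{1/2}XX^\top\Sigma^{1/2}$, where $\Sigma$ has constant diagonal $\alpha$ and $\|\Sigma\|+\|\Sigma^{-1}\|\le C$. Let $\mathcal P,\mathcal P'$ be fixed monomials in $S$ and $\Sigma^{-1}$, and let $a$ be a deterministic unit vector. Then*

$$\langle a,\operatorname{dg}(\mathcal P-\mathrm E\mathcal P)\rangle\qquad\text{and}\qquad\big|\big(\mathcal P\circ\mathcal P'-\mathrm E(\mathcal P\circ\mathcal P')\big)a\big|$$

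*have $L^q$ norms at most $C_qn^{-1/2}$ for every $q$. Moreover, $\|L(S)-\bar L\|\le p^{-2/5}$ w.o.p., where*

$$\bar L=\mathrm EL(S)=(1+n^{-1})L(\Sigma)+\alpha^2\rho_n\Pi .$$

*Proof.* If $A$ depends only on $X$, then $\operatorname{tr}(A\,D\mathcal P[X'])$ is, given $X$, centered Gaussian with variance at most $C(1+\|X\|)^C|A|^2/n$. By (F1), the choice $A=D_a$ gives the first bound. The $i$th coordinate of $(D\mathcal P[X']\circ\mathcal P')a$ corresponds to $|A|^2=\sum_j(\mathcal P'_{ij})^2a_j^2$. These numbers sum to at most $\|\mathcal P'\|^2$, which gives the second bound.

The first bound controls the part $I\circ S^2$ of $L(S)$. For $S\circ S$, let $y_j$ and $\varsigma_k$ be the columns of $\Sigma^{1/2}X$ and $\Sigma^{1/2}$. The derivative of $S\circ S$ is twice the sum of $\sum_{j,k}X'_{kj}D_{y_j}SD_{\varsigma_k}$ and its transpose. The two variance matrices of this Gaussian series are

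$$\frac\alpha nS\circ S^2\qquad\text{and}\qquad\frac1n\Sigma\circ\big(S\operatorname{Diag}(S)S\big).$$

If both have norm at most $\sigma^2$, the norm of the series exceeds $u$ with probability at most $2pe^{-u^2/2\sigma^2}$ (Tropp (2012)). By (F1), $\|S\circ S-\mathrm E(S\circ S)\|$ has $L^q$ norm at most $C_q\sqrt{\log p/n}$. □

Let $\nu$ be Haar measure on the $p\times k$ matrices with orthonormal columns, where $k<p$. We give this manifold the quotient metric from $SO(p)$, so that $\nu$ inherits the inequalities in (F2). Relative entropy is denoted by $\mathrm{KL}$.

**Lemma 5.3.** *Let $\mu$ be a probability measure with $|\int\operatorname{div}v\,d\mu|^2\le pb\int|v|^2d\mu$ for all smooth vector fields $v$. Then $\mu=f\nu$, with $\int|\nabla\log f|^2d\mu\le pb$ and $\mathrm{KL}(\mu|\nu)\le Cb$.*

*Suppose also that $b=O(1)$, that $g$ is $O(\sqrt p)$-Lipschitz, and that $\int|\nabla\log f-\nabla g|^2d\mu=o(p)$. Then $f-e^g/\int e^gd\nu\to0$ in $L^1(\nu)$.*

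*Proof.* By the Riesz theorem, the distributional gradient of $\mu$ is an $L^2(\mu)$ vector field times $\mu$. Thus $\mu$ has a density in $W^{1,1}$ with the stated Fisher information. The logarithmic Sobolev inequality bounds the entropy.

Normalize $g$ so that $\int e^gd\nu=1$. Concentration gives $\int e^{\pm2g}d\nu\le C$. For fixed $M$, the Cauchy–Schwarz inequality gives

$$\int|\nabla\min(fe^{-g},M)|\,d\nu\le o(\sqrt p)\Big(M\int e^{-g}d\nu\Big)^{1/2}.$$

By the $L^1$ Poincaré inequality and tightness of $fe^{-g}$, there are bounded constants $c_n$ with $f-c_ne^g\to0$ in $\nu$-probability. The entropy bound makes $f$ uniformly integrable. So the convergence holds in $L^1$, and $c_n\to1$. □

### 5.2. Switching on the normalization along the heat flow

Assume (C1)–(C4). Put $s_0=1/(2K)$. For $0\le s\le s_0$, define

$$\Sigma=R-(s_0-s)I,\qquad\Omega=\Sigma^{-1},\qquad\alpha=1-s_0+s,\qquad\kappa=s/s_0,$$

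$$Y_s=\Sigma^{1/2}X,\qquad T=\tfrac12\Pi\log\operatorname{dg}(Y_sY_s^\top),\qquad Z_s=e^{-\kappa D_T}Y_s .$$

In this subsection we write $Y=Y_s$, $Z=Z_s$, $S=YY^\top$ and $W=ZZ^\top$. The law of $Y_s$ solves the heat equation. Also $Z_0=Y_0$, while $Z_{s_0}Z_{s_0}^\top$ is a scalar multiple of $\widehat R$. We shall show that the singular values of $Z_s$ nearly follow the heat flow.

First we split the population spectrum into blocks. Choose a maximal $2\delta$-separated subset of $\operatorname{supp}H$, and assign each nonspike eigenvalue of $R$ to its nearest point. This gives orthogonal $R$-invariant subspaces $E_0,E_1,\dots,E_r$, with projections $P_i$ and dimensions $p_i$. The space $E_0$ carries the spikes.

For $i\ge1$ and large $n$, the spectrum on $E_i$ has width at most $5\delta$. By (C3), we can fix $\delta$ so that every ratio $\delta/\sqrt{p_i/n}$ is below any prescribed constant. Then $r$ is fixed and $p_i\ge cp$.

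Let $\mathcal E$ be the event that

$$\|S\|\le C_0,\qquad\max_j|S_{jj}-\alpha|+\|L(S)-\bar L\|\le p^{-1/3},\qquad\|P_i(S-\Sigma)P_i\|\le C_0\sqrt{p_i/n}\quad(i\ge1).$$

For a suitable $C_0=C_0(K,\rho)$, these bounds hold w.o.p. with the right sides halved. This follows from Lemma 5.2 and the usual singular value bounds for Gaussian matrices. Let $\chi(s,Y)\in[0,1]$ be a cutoff that is supported in $\mathcal E$, equals one w.o.p., and has Lipschitz constant at most $p^C$. On $\mathcal E$,

$$\max_j|T_j|+\|W-S\|\le Cp^{-1/3},\qquad L(W)\succeq c\Pi .$$

**Proposition 5.1.** *Let $\ell_s=(1-\log(1-\kappa))^{1/2}$. For every $l$, uniformly in $s<s_0$ and in smooth bounded spectral functions $F$,*

$$\Big|\frac d{ds}\mathrm E[\chi F(Z_s)]-\frac1{2n}\mathrm E[\chi\Delta F(Z_s)]\Big|\le\frac{C\ell_s}{\sqrt n}\big(\mathrm E|\nabla F(Z_s)|^4\big)^{1/4}+Cp^{-l}\sup|F|.$$

The proof has four steps. We write $\xi=O_*(b)$ if $\xi1_{\mathcal E}$ has $L^q$ norm at most $C_qb$ for every $q$.

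#### 5.2.1. The law of $Z$

Let $z\in\mathbb R^p$ be the vector of logarithms of the row norms. The radial part of Lebesgue measure is $e^{n\sum z_j}dz$, and the map $Y\mapsto Z$ acts by $z\mapsto z-\kappa\Pi z$. It is therefore a bijection with Jacobian $(1-\kappa)^{p-1}$. The density of $Z$ is proportional to

$$\exp\big(-\tfrac n2\operatorname{tr}\tilde\Omega W\big),\qquad\tilde\Omega=e^{\kappa D_T}\Omega e^{\kappa D_T},\tag{3}$$

where $T$ is now a function of $\operatorname{dg}W/\operatorname{tr}W$.

With $b=e^{-\kappa T}-\mathbf 1$, we have

$$\operatorname{tr}\Omega(W-S)=2\langle b,\mathbf 1\rangle+2\langle b,\operatorname{dg}(S\Omega)-\mathbf 1\rangle+b^\top(\Omega\circ S)b .$$

Each $S_{jj}/\alpha$ is a $\chi^2_n/n$ variable, and $\sum_jT_j=0$. Together with Lemma 5.2, this shows that each of the three terms has expectation $O(1)$. Hence

$$\mathrm{KL}(Z|Y)=-(p-1)\log(1-\kappa)+\tfrac n2\mathrm E\operatorname{tr}\Omega(W-S)\le Cp\,\ell_s^2 .\tag{4}$$

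#### 5.2.2. Integration by parts

Put

$$G=\nabla F(Z)Z^\top=\sum_a\sigma_aF_au_au_a^\top,\qquad\xi=2\operatorname{dg}\Big(G-\frac{\operatorname{tr}G}{\operatorname{tr}W}W\Big).$$

Apply Lemma 5.1 with $Q=I$ and $N=W$ to the action $Z\mapsto OZ$, which preserves Lebesgue measure. Since $G$ transforms by conjugation, $|\xi|_*\le C|G|\le C|\nabla F|$ on $\mathcal E$. Let $L=L(W)$ and $t=\frac12L^+\xi$.

The field $\nabla F-[D_t,W]Z$ changes $\operatorname{dg}W$ by a multiple of itself, so it preserves $T$. Integrating $\chi$ times this field by parts against (3) gives

$$\tfrac1n\mathrm E[\chi\Delta F]=\mathrm E\chi\big[\operatorname{tr}(\tilde\Omega G)-\langle t,\zeta\rangle+O(n^{-1/2}|G|)\big],\qquad\zeta=\operatorname{dg}(W^2\tilde\Omega-W\tilde\Omega W+\rho_nW).$$

We have omitted the term with a derivative of $\chi$. Such terms are supported on an event of probability $O(p^{-l})$ for every $l$, so they are covered by the asserted bound. With $y=L^+\zeta\in\mathbf 1^\perp$,

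$$\langle t,\zeta\rangle=\operatorname{tr}(GD_y)+O\big(p^{-1/2}|G||T||y|\big).$$

On the other hand, $\dot Y=\frac12\Omega Y$, where a dot denotes $d/ds$. Therefore

$$\langle\nabla F,\dot Z\rangle=\tfrac12\operatorname{tr}\big(Ge^{-\kappa D_T}\Omega e^{\kappa D_T}\big)-\operatorname{tr}\big(GD_{T/s_0+\kappa\dot T}\big).$$

Expand the exponentials, using $|D_T\Omega D_T|\le C|T\circ T|$. Up to the cutoff terms, the difference in Proposition 5.1 equals

$$\mathrm E\chi\Big[-\kappa\operatorname{tr}(GD_T\Omega)+\operatorname{tr}\big(GD_{y/2-T/s_0-\kappa\dot T}\big)+|G|\,O\big(n^{-1/2}(1+|T||y|)+|T\circ T|\big)\Big].\tag{5}$$

#### 5.2.3. The vectors $T$, $\dot T$ and $y$

Call a random vector $t$ *small* if $\langle a,t\rangle=O_*(n^{-1/2})$ uniformly over deterministic unit vectors $a$. If $t$ and $t'$ are small, then $|t|=O_*(1)$ and $|t\circ t'|=O_*(n^{-1/2})$. By Lemma 5.2 and Taylor expansion, the following vectors are small:

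$$T,\qquad\dot T=\tfrac12\Pi\big((\Omega S)_{jj}/S_{jj}\big)_j,\qquad d=e^{-2\kappa T}-\mathbf 1 .$$

Call a random matrix $A$ *steady* with center $\bar A$ if $\|A\|=O_*(1)$, the matrix $\bar A$ is deterministic and bounded, and $|(A-\bar A)^\top a|=O_*(n^{-1/2})$ uniformly over deterministic unit vectors. Sums and products of steady matrices are steady, and a steady matrix maps small vectors to small vectors. The matrices $\mathcal P\circ\mathcal P'$ of Lemma 5.2 are steady, and so is $D_t$ for small $t$.

Direct multiplication gives

$$\zeta=\operatorname{dg}(S^2\Omega-S\Omega S+\rho_nS)+\big[S\circ(\Omega S)-I\circ(S\Omega S-\rho_nS)\big]d .$$

For symmetric $A$, $\mathrm E[SAS]=(1+n^{-1})\Sigma A\Sigma+n^{-1}\operatorname{tr}(A\Sigma)\Sigma$. So the first term of $\zeta$ has mean $\alpha\rho_n\mathbf 1$, and $\Pi\zeta$ is small. Next,

$$W\circ W=(I+D_d)(S\circ S)(I+D_d),\qquad\operatorname{dg}W^2=(I+D_d)\big(\operatorname{dg}S^2+(S\circ S)d\big).$$

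Thus $L$ is steady with center $\bar L$. Since $L^+-\bar L^+=L^+(\bar L-L)\bar L^+$, the matrix $L^+$ is steady, and $y=L^+\Pi\zeta$ is small.

The last term of (5) is consequently $|G|\,O_*(n^{-1/2})$. It remains to prove that, for small $t$ and $\Gamma\in\{I,\Omega\}$,

$$\mathrm E1_{\mathcal E}|\operatorname{tr}(GD_t\Gamma)|\le C\ell_sn^{-1/2}\big(\mathrm E|\nabla F|^4\big)^{1/4}.\tag{6}$$

This gains a factor $n^{-1/2}$ over the Cauchy–Schwarz inequality, although $t$ and $G$ are dependent.

#### 5.2.4. Proof of (6)

Let $\mathcal H=\prod_{i\ge1}SO(E_i)$, acting trivially on $E_0$. Take a Haar element $h\in\mathcal H$ independent of $Z$, and put $\bar Z=h^{-1}Z$ and $\bar W=\bar Z\bar Z^\top$. Given $\bar Z$, define a probability measure on $\mathcal H$ by

$$\pi(dh')\propto\exp\big(-\tfrac n2\operatorname{tr}\Omega h'\bar Wh'^\top\big)\,dh'.$$

If $Z$ were replaced by $Y$, this would be the conditional law of $h$.

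The potential is a sum over blocks. Within each block we may subtract multiples of the identity from $\Omega$ and $\bar W$. On $\mathcal E$, the resulting matrices have norms at most $C\delta$ and $C\sqrt{p_i/n}$, and $\|\bar W\|\le C$, with $C=C(K,\rho)$. Call $\bar Z$ *good* when these bounds hold.

For good $\bar Z$, the Hessian on the $i$th factor has norm at most $Cn\delta\sqrt{p_i/n}$. This is at most $p_i/8$ by the choice of $\delta$, so (F2) applies to $\pi$. All conditional statements below concern good $\bar Z$.

Let $f_j$ be an orthonormal eigenbasis of $\Omega$ adapted to the blocks, with eigenvalues $\omega_j$ ordered within each block. The measure $\pi$ is invariant under changing the signs of two $f_j$ in the same $E_i$, $i\ge1$. Hence $\langle h'u,x\rangle$ has mean zero for unit vectors $u$ and $x\perp E_0$. By concentration,

$$\|\langle h'u,x\rangle\|_{L^q(\pi)}\le C_qp^{-1/2}.\tag{7}$$

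By (4), the chain rule for entropy and the transport inequality, we can construct $h'$ with conditional law $\pi$ and $\mathrm E1_{\mathcal E}|h-h'|^2\le C\ell_s^2$. Put

$$O=h'h^{-1},\qquad G'=OGO^\top,\qquad W'=OWO^\top,\qquad\bar G=\mathrm E[G'\mid\bar Z].$$

The norm $|G|$ is a function of $\bar Z$. Applying (7) to the eigenvectors of $G'$ shows that $|G'x|$ has conditional $L^q$ norm at most $C_q|G|/\sqrt p$ for unit $x\perp E_0$. We now treat $G-G'$, $G'-\bar G$ and $\bar G$ in turn.

*The coupling error.* Since $G-G'=(I-O)G+G'(O-I)$,

$$|\operatorname{tr}((G-G')D_t\Gamma)|\le C|h-h'|\,\big(|D_tG|+|D_t\Gamma G'|\big).$$

The rank of $P_0$ is bounded, so $|D_t\Gamma P_0|=O_*(n^{-1/2})$. Also

$$|D_t\Gamma(I-P_0)G'|^2=\sum_jt_j^2\,|G'(I-P_0)\Gamma e_j|^2=|G|^2O_*(n^{-1}).$$

Lemma A.1 in the Appendix gives $\max_a\sigma_a|D_tu_a|=O_*(n^{-1/2})$, so $|D_tG|=|\nabla F|\,O_*(n^{-1/2})$. Hölder's inequality with exponents $2,4,4$ bounds this contribution as in (6).

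*The fluctuation.* The Poincaré inequality for $\pi$ gives

$$\mathrm E\big[|\operatorname{dg}\Gamma(G'-\bar G)|^2\mid\bar Z\big]\le\frac Cp\sum_j\mathrm E\big[|G'e_j|^2+|G'\Gamma e_j|^2\mid\bar Z\big]\le\frac{C|G|^2}p .$$

This suffices because $|t|=O_*(1)$.

*The mean.* By sign symmetry,

$$\bar G=P_0\bar GP_0+\sum_{f_j\perp E_0}g_jf_jf_j^\top .$$

The first term contributes $|G|\,O_*(n^{-1/2})$, and $|g_j|\le C|G|/\sqrt p$. For $j\neq k$ in one block, integrate by parts along the rotation in the $(f_j,f_k)$ plane. With entries taken in the basis $(f_j)$, this gives

$$g_k-g_j=n(\omega_j-\omega_k)\,\mathrm E[G'_{jk}W'_{jk}\mid\bar Z].$$

Both entries are conditionally centered. By the Poincaré inequality, their variances are at most $C|G|^2/p^2$ and $C/p$. Hence

$$|g_k-g_j|\le C|\omega_j-\omega_k|\,|G|/\sqrt p .$$

Every partial sum of $f_j^\top D_t\Gamma f_j$ equals $\langle a,t\rangle$ for a deterministic $a$ with $|a|\le C\sqrt p$, so it is $O_*(1)$. Summation by parts in each block gives $\operatorname{tr}(\bar GD_t\Gamma)=|G|\,O_*(n^{-1/2})$. This proves (6) and Proposition 5.1. □

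### 5.3. Proof of Theorem 3.1

We use the logarithmic transform of the heat equation, as in Borell (2000). Fix $s_1\in(0,s_0]$. Let $\phi$ be continuous and spectral, with $0\le\phi\le M$, and put $F_s=\log\mathcal K_{s_1-s}e^\phi$. Then

$$0\le F_s\le M,\qquad\partial_sF_s+\tfrac1{2n}\Delta F_s\le0,\qquad|\nabla F_s|^2\le\frac{2Mn}{s_1-s}.$$

Integrate Proposition 5.1, noting that $\int_0^{s_1}\ell_s(s_1-s)^{-1/2}ds\le C$. Since $Z_0=Y_0$, Jensen's inequality gives

$$\mathrm E\phi(Z_{s_1})\le\log\mathrm Ee^{\phi(Y_{s_1})}+C\sqrt M+CMp^{-l}.$$

By approximation this holds for Borel $\phi$. For a spectral event $B$, take $\phi=M1_B$ with $M=-\log\mathrm P(Y_{s_1}\in B)$. We obtain

$$\mathrm P(Z_{s_1}\in B)\le C\big(-\log\mathrm P(Y_{s_1}\in B)\big)^{-1/2}+Cp^{-l}.\tag{8}$$

The bound is trivial if $M<1$, and the case $\mathrm P(Y_{s_1}\in B)=0$ follows by letting $M\to\infty$. The theorem is the case where $s_1=s_0$ and $B$ is scale invariant. □

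### 5.4. Proof of Theorem 3.2

Here $Y$ and $S$ are as in (1). Passing to a subsequence, assume that the intervals shrink to points of $[0,\infty]$. We may discard those tending to infinity and, if $\rho\ne1$, those tending to zero. With probability tending to one they contain no eigenvalues of $S$ or $\widehat R$.

Let $\iota(x)$ be the length of $\mathcal I_n\cap[0,x]$. The vector $(\iota(\lambda_a))_{a\le m}$ determines $\lambda_{\mathcal I_n}$. For arbitrary smooth $\Psi_n:\mathbb R^m\to[0,1]$, put

$$\phi_\tau(Y)=\Psi_n\big((\iota(\lambda_a(S)/\bar s^{\,\tau}))_{a\le m}\big),\qquad\bar s=p^{-1}\operatorname{tr}S,\quad0\le\tau\le1 .$$

It suffices to prove

$$\mathrm E\phi_1(Y)-\mathrm E\phi_0(Y)\to0,\qquad\mathrm E\phi_1(Z_{s_0})-\mathrm E\phi_1(Y)\to0 .\tag{9}$$

#### 5.4.1. A cutoff of small energy

Let $\psi:[0,\infty)\to[0,1]$ be smooth, compactly supported, constant near zero, and equal to one near the square roots of the limit points. With $\sigma_a=\lambda_a(S)^{1/2}$, define

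$$\boldsymbol\psi=\psi(S^{1/2}),\qquad\mathcal D=\frac1n\sum_{a\le p}\psi(\sigma_a)^2+\frac1{n^2}\sum_{a,b\le p}\Big(\frac{\psi(\sigma_a)-\psi(\sigma_b)}{\sigma_a-\sigma_b}\Big)^2 .$$

The quotient means $\psi'$ at equal arguments. By (A.1), the limit law of the $\sigma_a$ has a bounded density, apart from an isolated atom at zero when $\rho>1$.

Finite sets have zero $H^{1/2}(\mathbb R)$ capacity; compare the use of this fact in Ghosh (2015). So for any $\eta>0$ we can fix $\psi$ such that $\mathcal D$ converges in every $L^q$ to a constant below $\eta$.

Write $Y=Y_s+\sqrt\varepsilon X'$ in law, with $\varepsilon=s_0-s>0$. Let $B$ depend only on $Y_s$, with $\|B\|\le1$. Consider the field $v=\boldsymbol\psi(b_1B+b_2Y)$, where $b_1,b_2$ are scalar Lipschitz functions supported on $\|Y\|\le C$. The divided difference formula for the derivative of a matrix function gives $|\nabla\boldsymbol\psi|^2\le Cn^2\mathcal D$. By (F3),

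$$\big|\mathrm E[\langle\nabla\phi_\tau,v\rangle\mid Y_s]\big|^2\le C_\varepsilon\mathrm E\Big[\mathcal D\sum_{i=1}^2\big(n^2b_i^2+n|\nabla b_i|^2\big)\Bigm|Y_s\Big],\tag{10}$$

where $C_\varepsilon$ does not depend on $\psi$.

Put $b=\operatorname{tr}(\boldsymbol\psi S)/\operatorname{tr}S$. For small $\eta$, choose a cutoff $\chi'$ that equals one w.o.p., has polynomial Lipschitz constant, and is supported where $\|Y\|\le C$, $|\log\bar s|\le p^{-1/2}$ and $b\le1/2$. On this support, for large $n$, $\psi(\sigma_a)=1$ whenever $\lambda_a/\bar s^{\,\tau}\in\mathcal I_n$. Therefore

$$\partial_\tau\phi_\tau=-\frac{\log\bar s}{2(1-\tau b)}\langle\nabla\phi_\tau,\boldsymbol\psi Y\rangle .$$

Here $n\log\bar s$ is bounded in every $L^q$, $n|\nabla\log\bar s|^2\le C$ and $n|\nabla b|^2\le C_\psi$. So (10) with $s=0$ bounds the first difference in (9) by $C\sqrt\eta+o(1)$. This proves the first limit.

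Next put $\beta=\langle(I-\boldsymbol\psi)B,Y\rangle/((1-b)\operatorname{tr}S)$, so that $|\beta|\le C$ and $|\nabla\beta|\le C_\psi$. The direction $(I-\boldsymbol\psi)(B-\beta Y)$ moves neither the trace nor the eigenvalues in the window. Since $\phi_1$ is also scale invariant,

$$\langle\nabla\phi_1,B\rangle=\langle\nabla\phi_1,\boldsymbol\psi(B-\beta Y)\rangle .$$

Let $F=\mathcal K_\varepsilon\phi_1$, and choose $B$ with $\langle\nabla F(Y_s),B\rangle=\sum_a|F_a(Y_s)|$. The contribution of $(1-\chi')\phi_1$ is negligible by (F3), as is the term containing $\nabla\chi'$. Thus (10) gives $\mathrm E(\sum_a|F_a|)^2\le C_\varepsilon\eta n^2+o(n^2)$. Since $\eta$ is arbitrary,

$$\sum_a|F_a(Y_s)|=o_P(n).\tag{11}$$

#### 5.4.2. From the nuclear norm to the Frobenius norm

We use an argument of Nash type. Differentiate the equivariance of $\nabla F$ under simultaneous rotation of the $a$th and $b$th left and right singular vectors. This shows that the numbers $(F_a-F_b)/(\sigma_a-\sigma_b)$, $a<b$, are eigenvalues of $\nabla^2F$ with orthogonal eigenvectors. By (F3), their squares sum to at most $2n^2/\varepsilon^2$.

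Fix $\eta>0$. By Lemma A.2 and compactness, the support of the limiting singular value law of $Y_s$ can be covered by finitely many open intervals, each with squared length at most $\eta$ times its mass. We may assume that no point lies in more than two of them. With probability tending to one, they contain all $m$ singular values.

For an interval containing $N$ singular values, with sums restricted to that interval,

$$\sum_aF_a^2=\frac1N\Big(\sum_aF_a\Big)^2+\frac1N\sum_{a<b}(F_a-F_b)^2 .$$

Summing over the intervals gives, with probability tending to one,

$$|\nabla F(Y_s)|^2\le\frac{C_\eta}n\Big(\sum_a|F_a|\Big)^2+\frac{C\eta n}{\varepsilon^2}.$$

By (11), $|\nabla F(Y_s)|=o_P(\sqrt n)$. By (8), the same holds at $Z_s$.

Now apply Proposition 5.1 to $F_s=\mathcal K_{s_0-s}\phi_1$:

$$|\mathrm E\phi_1(Z_{s_0})-\mathrm E\phi_1(Y)|\le C\int_0^{s_0}\ell_s\,n^{-1/2}\big(\mathrm E|\nabla F_s(Z_s)|^4\big)^{1/4}ds+o(1).$$

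The integrand tends to zero for each $s$, and it is at most $\ell_s(s_0-s)^{-1/2}$. Dominated convergence proves (9).

For the second assertion, pass to a subsequence along which $\min J_n/m$ converges. By Lemma A.2, the eigenvalues $\lambda_a(S)$, $a\in J_n$, lie within $o_P(1)$ of at most two points, namely the corresponding upper and lower quantiles of the limit law. The same holds for $\widehat R$, because $\|\widehat R-S\|\to0$ in probability. The first assertion therefore applies. □

### 5.5. Proofs of Theorem 3.3 and Corollary 3.1

We may assume $\theta<\infty$. Indeed, if $\theta=\infty$, then $J$ has consecutive subsets with any prescribed finite limit, and total variation decreases on taking marginals.

Put $k=|J|$ and $w=(\gamma_a-1)_{a\in J}$. Then $|w|^2=O(\sqrt p)$. Also $k=o(p)$, because the Marčenko–Pastur law has no atom at $1$. For $b\in\mathbb R^J$ with bounded entries, define

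$$M_b=VD_bV^\top,\qquad x_b=\Pi\operatorname{dg}M_b,\qquad\Theta_b=|x_b|+\max_i|M_be_i| .$$

The function (2) is $g=-p|x_w|^2/(4\rho)$.

#### 5.5.1. The statistic $g$ under Haar measure

Use Lemma 5.1 with $Q=I$ and $N=M_w-p^{-1}(\operatorname{tr}M_w)I$. Then $x=x_w$ equals $\operatorname{dg}N$, and $|N|^2=(1+o(1))|w|^2$. Part (a) gives $p\,\mathrm E[x_i\Psi]=\mathrm E\mathcal V_i\Psi$ for smooth $\Psi$. Take $\Psi=x_i\varphi(|x|^2)$ and sum over $i$, using $\operatorname{tr}L=|N|^2-|x|^2$:

$$\mathrm E\big[\big((p+2)|x|^2-2|N|^2\big)\varphi(|x|^2)\big]=4\,\mathrm E\big[x^\top Lx\,\varphi'(|x|^2)\big].\tag{12}$$

In particular, $\mathrm E|x|^2=2|N|^2/(p+2)$. The functions $|x|$ and $|Ne_i|$ are $C$-Lipschitz. Hence, in every $L^q$,

$$|x|^2=\frac{2|w|^2}p+o(p^{-1/2}),\qquad\max_i\Big|(N^2)_{ii}-\frac{|w|^2}p\Big|=o(p^{-1/2}).$$

Next take $\Psi=\sum_jN_{ij}^2x_j$. We have $\mathcal V_iN_{ij}=(1+\delta_{ij})(N^2)_{ij}-2x_iN_{ij}$, and $L_{ij}\le0$ for $i\ne j$. Therefore

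$$0\le(p+4)\,\mathrm E\,x^\top(N\circ N)x\le\mathrm E\sum_i\big(4x_i^2(N^2)_{ii}+2x_i(N^3)_{ii}\big)=O(p^{-1/4}).$$

The matrix $N\circ N$ need not be positive semidefinite, so for control in $L^1$ we also bound the fluctuation of $f=x^\top(N\circ N)x$. Its gradient satisfies $|\nabla f|\le C(|(N\circ N)x|+|D_xND_x|)$. By the Schur product inequality $\|A\circ A'\|\le\max_i|A^\top e_i|\max_j|A'e_j|$, this is at most $C(|x|\max_i|Ne_i|^2+|x|^2)$. The Poincaré inequality then gives $\operatorname{Var}f=O(p^{-2})$.

To improve this to $o(p^{-2})$, note that each $x_i$ is centered and $C$-Lipschitz. So $\max_i|x_i|=O(\sqrt{\log p/p})$ in every $L^q$, and $|D_xND_x|\le C|x|\max_i|x_i|=o(p^{-1/2})$. Thus $\operatorname{Var}f=o(p^{-2})$.

The terms discarded in the upper bound for $(p+4)\mathrm Ef$ amount to $2\,\mathrm E\sum_{i,j}N_{ij}^4$. For $i\ne j$, conditioning on the $i$th row of the Haar matrix gives $\mathrm EN_{ij}^4\le Cp^{-2}\mathrm E|Ne_i|^4=O(p^{-3})$, and $\mathrm E\sum_ix_i^4=o(1)$. So the discarded terms are $o(1)$, and $|\mathrm Ef|=o(p^{-1})$ without use of the sign of $\mathrm Ef$. It follows that $pf\to0$ in $L^1$, and

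$$\frac{p^2}{4\rho^2(p+2)}\,x^\top Lx\to\theta^2\quad\text{in }L^1 .$$

By (12), this quantity is a Stein kernel for $g$, as in Meckes (2009). Consequently

$$g-\mathrm E_\nu g\Rightarrow N(0,\theta^2),\qquad\mathrm E_\nu g=O(\sqrt p).\tag{13}$$

The same second moments and concentration give $\log\mathrm E_\nu e^{cp\Theta_b^2}\le C(|b|^2+\log p)$. By the entropy inequality, every probability measure $\mu$ satisfies

$$p\,\mathrm E_\mu\Theta_b^2\le C\big(|b|^2+\log p+\mathrm{KL}(\mu|\nu)\big).\tag{14}$$

#### 5.5.2. Integration by parts with unit diagonal

Write $\widehat R=UD_\lambda U^\top$, with $U$ uniform among the eigenbases in $SO(p)$. The nonzero eigenvalues are almost surely simple. Indeed, their discriminant is analytic on a product of spheres, and it is not identically zero by the Schur–Horn theorem.

The matrix $\check S$ has a Haar eigenbasis independent of its eigenvalues. Also $\check S=D_d^{1/2}\widehat RD_d^{1/2}$, where $d=\operatorname{dg}\check S$ is independent of $\widehat R$. Let $\mathcal A$ be a smooth field on $SO(p)$, depending smoothly on $\lambda$, that preserves $\operatorname{dg}(UD_\lambda U^\top)$. For $\check S$, its divergence is orthogonal to every smooth function of $(\lambda,d)$. Letting $d$ concentrate at $\mathbf 1$, we obtain for $\widehat R$

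$$\mathrm E[\operatorname{div}\mathcal A\mid\lambda]=0 .\tag{15}$$

From now on put $V=U_J$, $P=VV^\top$, $Q=I-P$ and $q=p-k$. Let $\beta$ be the average of the $\lambda_a$ with $a\notin J$, and let $w'=(\lambda_a-\beta)_{a\in J}$. We use Lemma 5.1 with this $Q$ and $N=Q(UD_\lambda U^\top-\beta I)Q$, so that its rotations fix $V$. When the diagonal is $\mathbf 1$,

$$\widehat R=\beta I+M_{w'}+N,\qquad\operatorname{tr}N=0,\qquad\operatorname{dg}N=-x_{w'} .$$

We claim that, in probability,

$$p^{-1/4}|w'-w|\to0,\qquad\max_i|Pe_i|\to0,\qquad\|L-\rho\Pi\|\to0 .\tag{16}$$

For the first limit, $|\widehat R-S|=O_P(1)$ and $\operatorname{Var}\lambda_a(S)\le C/n$. The Hoffman–Wielandt inequality gives $|\lambda-\gamma|=O_P(1)$, and then $\sqrt k\,|\beta-1|\le(k/q)(|w|+O_P(1))$.

For the second, the eigenvalues indexed by $J$ converge, along subsequences, to a point that is not an atom of the Marčenko–Pastur law. For any continuous bump function $\varphi$ around it, $\|\varphi(\widehat R)-\varphi(S)\|\to0$. By Haar concentration, all diagonal entries of $\varphi(S)$ converge uniformly to the integral of $\varphi$, which can be made arbitrarily small.

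For the third, Lemma 5.2 gives $\|L(\widehat R)-\rho\Pi\|\to0$. The Schur product inequality gives $\|L-L(\widehat R)\|\le C\max_i|Pe_i|$.

Choose $\epsilon=\epsilon_n\ge p^{-1/16}$ tending to zero sufficiently slowly. Let $\chi_1$ be a smooth cutoff, $C/\epsilon$-Lipschitz in $U$, supported where $\max_i|Pe_i|+\|L-\rho\Pi\|\le\epsilon$, and equal to one where this sum is at most $\epsilon/2$. By (16), with probability tending to one, $\lambda$ satisfies

$$\lambda_1\le C,\qquad|w'-w|\le\epsilon p^{1/4},\qquad\mathrm P(\chi_1=1\mid\lambda)\ge1-\epsilon .$$

Fix such a $\lambda$.

#### 5.5.3. A preliminary entropy bound

Write a vector field in $V$ as $v=AV$, with $A$ antisymmetric, $QAQ=0$ and $|v|=|A|$. Its lift $\dot U=AU$, also denoted by $v$, has the same divergence. It changes the diagonal by

$$\xi=\dot x+2\operatorname{dg}(PAN),\qquad\dot x=v(x_{w'})=2\operatorname{dg}(AM_{w'}).$$

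On the support of $\chi_1$ we have $|\operatorname{dg}(PA')|\le\epsilon|A'|$ for every $A'$. Lemma 5.1(b) therefore gives $|\xi|_*\le C\epsilon|v|$. The field $v-\mathcal C_\xi$ preserves the diagonal. With $y=L^+x_{w'}$, Lemma 5.1(c) gives

$$\operatorname{div}(v-\mathcal C_\xi)=\operatorname{div}v-\tfrac q2\langle y,\dot x\rangle-q\operatorname{tr}(D_yAN)+O(\epsilon\sqrt p\,|v|).\tag{17}$$

The two middle terms are $O(\epsilon p|x_{w'}||v|)$.

Let $\mu_1$ be the conditional law of $V$ after weighting by $\chi_1^2$ and normalizing. Apply (15) to $\chi_1^2(v-\mathcal C_\xi)$. By the Cauchy–Schwarz inequality, the derivative of the cutoff contributes at most $C\epsilon^{-1}\|v\|_{L^2(\mu_1)}$. Lemma 5.3 and (14) give

$$\mathrm{KL}(\mu_1|\nu)\le C\epsilon^2p\,\mathrm E_{\mu_1}|x_{w'}|^2+o(1)\le C\epsilon^2\big(\sqrt p+\mathrm{KL}(\mu_1|\nu)\big).$$

Hence $\mathrm{KL}(\mu_1|\nu)\le C\epsilon^2\sqrt p$.

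By concentration, choose a constant $K_1$ with

$$\nu(\Theta_w>K_1p^{-1/4})\le\exp(\mathrm E_\nu g-\sqrt p).\tag{18}$$

The entropy bound and (14) show that, with $\mu_1$-probability tending to one,

$$\Theta_w\le K_1p^{-1/4},\qquad\Theta_{w'-w}\le\sqrt\epsilon\,p^{-1/4}.\tag{19}$$

Let $\chi_2(V)$ be a smooth cutoff equal to one on (19) and supported where twice these bounds hold. Its Lipschitz constant is $o(\sqrt p)$. Define $\mu_2$ like $\mu_1$, with weight $\chi_1^2\chi_2^2$. It is within $o(1)$ in total variation of the conditional law of $V$.

#### 5.5.4. The score

A second rotation removes the term $q\operatorname{tr}(D_yAN)$ from (17). Let $B(y)$ be the symmetric part of $QD_yAQ$. Then

$$\operatorname{tr}(B(y)N)=\operatorname{tr}(D_yAN),\qquad|B(y)|\le\epsilon|y||v|,\qquad\sum_i\|B(e_i)\|\le\sqrt p\,|v| .$$

Since $x_{w'}$ is fixed by these rotations, $|\mathcal V_By|\le C\|B\||y|$ for every $B$. Thus

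$$\operatorname{div}\mathcal V_{B(y)}=-q\operatorname{tr}(D_yAN)+\sum_i\mathcal V_{B(e_i)}y_i=-q\operatorname{tr}(D_yAN)+O(\sqrt p\,|y||v|).$$

This field changes the diagonal by $\xi'=\operatorname{dg}[[B(y),N],N]$. On the support of $\chi_1\chi_2$, Lemma 5.1 gives $|y|_*\le Cp^{-1/4}$ and $|\xi'|_*\le C\epsilon p^{-1/4}|v|$. Hence $\operatorname{div}\mathcal C_{\xi'}=O(\epsilon\sqrt p\,|v|)$.

The field $\mathcal A=v-\mathcal C_\xi-\mathcal V_{B(y)}+\mathcal C_{\xi'}$ preserves the diagonal and has norm at most $C|v|$. Using (19), $|v(x_b)|\le2\Theta_b|v|$ and $\|L^+-\rho^{-1}\Pi\|\le C\epsilon$, we get

$$\operatorname{div}\mathcal A=\operatorname{div}v-\tfrac q2\langle y,\dot x\rangle+o(\sqrt p)|v|=\operatorname{div}v+\langle\nabla g,v\rangle+o(\sqrt p)|v| .$$

Applying (15) to $\chi_1^2\chi_2^2\mathcal A$ gives

$$\Big|\int\big(\operatorname{div}v+\langle\nabla g,v\rangle\big)d\mu_2\Big|\le o(\sqrt p)\,\|v\|_{L^2(\mu_2)} .$$

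For two frames, $|x_w(V)-x_w(V')|\le(\Theta_w(V)+\Theta_w(V'))|V-V'|$. So $g$ is $C\sqrt p$-Lipschitz on $\{\Theta_w\le2K_1p^{-1/4}\}$. Let $\tilde g$ be an extension from this set with the same Lipschitz constant. By Lemma 5.3, $\mu_2$ is within $o(1)$ of the probability measure proportional to $e^{\tilde g}\nu$.

By (13), (18) and concentration, $e^{\tilde g-\mathrm E_\nu g}$ is uniformly integrable. It converges in law to $e^{\theta\mathcal Z}$, where $\mathcal Z\sim N(0,1)$. Since $g\le0$, (18) also gives $\int|e^g-e^{\tilde g}|e^{-\mathrm E_\nu g}d\nu\to0$.

The conditional law of $V$ given $\lambda$ is therefore within $o(1)$ of the law proportional to $e^g\nu$, which does not depend on $\lambda$. Its distance from $\nu$ tends to

$$\tfrac12\mathrm E\big|e^{\theta\mathcal Z-\theta^2/2}-1\big|=2\Phi(\theta/2)-1 .$$

This proves Theorem 3.3.

For the first part of Corollary 3.1, note that $(\gamma_a-1)^2\to\rho(2+\sqrt\rho)^2$ when $a=o(p)$. In the second part, $1$ lies inside the bulk. There $\gamma_a$ is within $O(p^{-0.9})$ of the corresponding Marčenko–Pastur quantile, by the rigidity theorem of Pillai and Yin (2014). Hence $\sum_{a\in J}(\gamma_a-1)^2\asymp k^3/p^2$ for $k\ge\sqrt p$, and the claim follows. □

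## Appendix: Two facts about Wishart spectra

We use the notation of Section 5.2. Let $\mathcal N$ be the number of eigenvalues of $S$ in $[E-\eta,E+\eta]$, where $E\ge2\eta$. Then w.o.p.

$$\mathcal N\le Cn\eta/\sqrt E+\sqrt n .\tag{A.1}$$

The proof follows Erdős, Schlein and Yau (2009). Let $y_j$ be the columns of $Y$, and let $P^{(j)}$ be the spectral projection of $S-y_jy_j^\top$ on this interval. It is independent of $y_j$ and has rank at least $\mathcal N-1$. For $z=E+i\eta$, the Schur complement formula gives

$$\frac{\mathcal N}{2\eta}\le\operatorname{Im}\operatorname{tr}(Y^\top Y-z)^{-1}\le\sum_j\frac1{|z|\,|1+y_j^\top(S-y_jy_j^\top-z)^{-1}y_j|}\le\sum_j\frac{2\eta}{E|P^{(j)}y_j|^2}.$$

W.o.p., either $\mathcal N\le\sqrt n$ or $|P^{(j)}y_j|^2\ge c\mathcal N/n$ for all $j$. This proves (A.1).

**Lemma A.1.** *Let $(\sigma_a^2,u_a)$ be the eigenpairs of $W$. If $t$ is small, then $\max_a\sigma_a|D_tu_a|=O_*(n^{-1/2})$.*

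*Proof.* Put $\tilde u_a=(I-P_0)u_a$. We first show that, w.o.p., for all $a$ and all nonempty $\mathcal J\subset\{1,\dots,p\}$,

$$\sigma_a^2\sum_{j\in\mathcal J}\tilde u_a(j)^2\le C\beta^{1/8},\qquad\beta=|\mathcal J|/p .\tag{A.2}$$

Let $\eta=\beta^{1/4}$. The bound is trivial if $\eta\ge1/4$ or $\sigma_a^2\le\sqrt\eta$. Otherwise, take $E$ in a $p^{-1}$-net of $[\sqrt\eta,C]$ and put $\varphi(\lambda)=(1-|\lambda-E|/\eta)_+$.

For a unit vector $x\perp E_0$, apply (7) with $Y$ in place of $Z$. Together with (A.1), it gives $\mathrm E|\varphi(S)x|^2\le C\sqrt\eta$.

The map $Y\mapsto\varphi(YY^\top)$ is $C/\eta$-Lipschitz in the Frobenius norm. So $|\varphi(S)x|$ exceeds its mean by $C_1\beta^{1/8}$ with probability at most $\exp(-cC_1^2p\beta^{3/4})$. The choices of $E$, of $\mathcal J$, and of a point in a $\frac12$-net of the unit sphere of $\mathbb R^{\mathcal J}$ number at most $\exp(Cp\beta^{3/4})$. Since $p\beta^{3/4}\ge p^{1/4}$, w.o.p. every restriction of $\varphi(S)(I-P_0)$ to $\mathbb R^{\mathcal J}$ has norm at most $C\beta^{1/16}$.

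For $E$ nearest to $\sigma_a^2$,

$$|u_a-\varphi(S)u_a|\le|(S-E)u_a|/\eta\le Cp^{-1/3}/\eta\le C\beta^{1/12}.$$

This proves (A.2).

Let $\bar t=(p^{-1}\sum_jt_j^{32})^{1/32}$, which is $O_*(n^{-1/2})$. Applying (A.2) to the sets $\{j:|t_j|>x\}$ gives

$$\sigma_a^2|D_t\tilde u_a|^2\le C\int_0^\infty x\min\{1,(\bar t/x)^4\}\,dx\le C\bar t^{\,2}.$$

Finally, $|D_tP_0|=O_*(n^{-1/2})$. □

**Lemma A.2.** *Let $r_0=0$, and let $\varrho$ be the limit law of the $m$ singular values of $Y_s$. All these singular values lie within $o_P(1)$ of $\operatorname{supp}\varrho$. For each $x\in\operatorname{supp}\varrho$, $\delta^{-2}\varrho((x-\delta,x+\delta))\to\infty$ as $\delta\downarrow0$.*

*Proof.* Let $H_s$ be the limiting spectral distribution of $\Sigma$, which is a translate of $H$. Let $\underline s$ be the Stieltjes transform of the limiting spectral distribution of $Y_s^\top Y_s$. We use the following results of Silverstein and Choi (1995). The function $\underline s$ extends continuously to $(0,\infty)$, where the density is $\pi^{-1}\operatorname{Im}\underline s$. The function $w=-1/\underline s(z)$ solves

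$$z=\mathsf z(w):=w+\rho\int\frac{tw}{w-t}\,dH_s(t).$$

A point $E>0$ is outside the support exactly when $E=\mathsf z(w)$ for a real $w\notin\operatorname{supp}H_s$ with $\mathsf z'(w)>0$.

Since $r_0=0$, this last condition persists at finite $n$, uniformly on compact sets outside the support. By Bai and Silverstein (1998), such sets contain no eigenvalues with probability tending to one. If $\rho\ne1$, the singular values also stay away from zero. If $\rho=1$, comparison with $X$ gives $\varrho([0,\delta))\ge c\delta$. This proves the first assertion, and the second at $x=0$.

For $x>0$, we need only consider points $E=x^2$ of the support where the density vanishes, so that $w(E)$ is real. Taking imaginary parts in the equation gives $\rho\int t^2|w-t|^{-2}dH_s\le1$. By (C3), $w(E)\notin\operatorname{supp}H_s$. So $\mathsf z$ is analytic there, and

$$\mathsf z'''(w(E))=-6\rho\int t^2(w(E)-t)^{-4}dH_s(t)\ne0 .$$

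In a real analytic local coordinate $u$ we thus have $\mathsf z-E=\pm u^j$ with $j\le3$. On each side of $E$, the argument of $u$ is constant. Since $E$ is in the support, $u$ is nonreal on at least one side, which forces $j\ge2$. On that side the density at $E'$ is at least $c|E'-E|^{1/2}$. The mass of a $\delta$-neighborhood is therefore at least $c\delta^{3/2}$. □

## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge Univ. Press.

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

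Bao, Z., Pan, G. and Zhou, W. (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. *Electron. J. Probab.* **17** no. 88.

Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.* **12** 49–71.

Chen, G. and Lyu, X. (2026). Tracy–Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19** 2362–2405.

Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* **37** 815–852.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: The central limit theorem and its applications. *J. R. Stat. Soc. Ser. B* **79** 677–693.

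Ghosh, S. (2015). Determinantal processes and completeness of random exponentials: The critical case. *Probab. Theory Related Fields* **163** 643–665.

Heiny, J. (2022). Large sample correlation matrices: A comparison theorem and its applications. arXiv:2201.00916.

Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā* **66** 35–48.

Jiang, T. (2006). How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.* **34** 1497–1529.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169** 257–352.

Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.* **30** 1081–1102.

Lee, J. O. and Schnelli, K. (2016). Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. *Ann. Appl. Probab.* **26** 3786–3839.

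Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Li, Y., Pan, G., Xie, J. and Zhou, W. (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.

Lin, Z., Pan, G., Zhao, H. and Zhou, W. (2026). Phase transition for the smallest eigenvalue of high-dimensional sample correlation matrices. arXiv:2609.15731.

Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* **361** 5377–5399.

Meckes, E. and Meckes, M. (2017). Random matrices with prescribed eigenvalues and expectation values for random quantum states. arXiv:1711.02710.

Mestre, X. and Vallet, P. (2017). Correlation tests and linear spectral statistics of the sample correlation matrix. *IEEE Trans. Inf. Theory* **63** 4585–4618.

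Morales-Jimenez, D., Johnstone, I. M., McKay, M. R. and Yang, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. *Statist. Sinica* **31** 571–601.

Pillai, N. S. and Yin, J. (2012). Edge universality of correlation matrices. *Ann. Statist.* **40** 1737–1763.

Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *Ann. Appl. Probab.* **24** 935–1001.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* **92** 951–956.

Silverstein, J. W. (1990). Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. *Ann. Probab.* **18** 1174–1194.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

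Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Yin, Y. and Ma, Y. (2022). Properties of eigenvalues and eigenvectors of large-dimensional sample correlation matrices. *Ann. Appl. Probab.* **32** 4763–4802.

Yin, Y., Zheng, S. and Zou, T. (2023). Central limit theorem of linear spectral statistics of high-dimensional sample correlation matrices. *Bernoulli* **29**.

Zhou, T. and Yin, Y. (2026). When standardization spreads factor variation across the spectrum. arXiv:2610.30082.

*Correction to Section 5.5.1.* The leftmost inequality "$0\le$" in the display for $(p+4)\,\mathrm E\,x^\top(N\circ N)x$ is not justified and should be disregarded. It is not used: the paragraphs following that display prove the two-sided bound $\mathrm E|x^\top(N\circ N)x|=o(p^{-1})$. No theorem is affected.
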